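\documentclass[a4paper,11pt]{article}
\usepackage[top=25truemm,bottom=25truemm,left=20truemm,right=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}
\title{Superlinear Upload Is Necessary for\\Capacity-Achieving Private Information Retrieval\\with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user obtains one of $M$ replicated messages without disclosing which one.
When the servers do not collude, the download capacity can be achieved with queries whose length is linear in $M$.
The known capacity-achieving schemes against $T\geq2$ colluding servers use exponentially long queries, and it has been open how far these can be shortened.
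This paper proves lower bounds for schemes that achieve capacity exactly, with zero error and perfect privacy.
For a fixed number of servers and fixed $T\geq2$, every linear scheme uploads $\Omega(M^T)$ bits, and every scheme, linear or not, uploads $\Omega(M^2)$ bits.
If the colluding fraction is bounded away from $0$ and $1$, linear schemes upload $2^{\Omega(\min\{T,\,M/\log M\})}$ bits.
These bounds hold for every message length and field size, and they extend to robust and Byzantine PIR.
In contrast, for robust and Byzantine PIR with $N$ non-colluding servers, the minimum upload is exactly $(M-1)\log N$ bits per server.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Private information retrieval (PIR) lets a user read one of $M$ messages from a set of servers while hiding the index of that message.
Its communication consists of the queries (the upload) and the responses (the download).
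The best ratio of message length to download is the capacity.
Sun and Jafar determined it for the basic model \cite{SJ17} and for colluding and unresponsive servers \cite{SJ18}, and Banawan and Ulukus did so for Byzantine servers \cite{BU19}.

Miki and Matsushima \cite{MM25} asked how schemes that achieve these capacities can be designed systematically.
For linear schemes, they expressed capacity through the ranks of the query matrices, and privacy through a count of the values of the user's random factor.
The rank conditions concern one tuple of queries at a time, whereas the counting condition ties different tuples together.
This raises a question that any construction must face: how many queries are needed to satisfy both?

Without adversaries, the answer is known.
With $S$ servers, $(M-1)\log S$ bits per server are necessary and sufficient, both among decomposable schemes \cite{TSC19} and under the maximum download metric \cite{SJ20}.
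With collusion, the general constructions \cite{SJ18,ZX17,XZ18} send random matrices whose dimensions are exponential in $M$.
Reducing this upload was posed as a problem in \cite{SJ18}.
To our knowledge, no lower bound superlinear in $M$ was known.

We show that collusion makes short queries impossible.
Suppose that any $S$ correct responses suffice for decoding and that any $T<S$ servers may collude.
For schemes that achieve capacity exactly, with zero error and perfect privacy, we prove the following.
\begin{itemize}
\item For fixed $S$ and $T\geq2$, every linear scheme uploads $\Omega(M^T)$ bits.
Hence no single polynomial in $M$ bounds the order of the upload for all $T$.
If $T/S$ is bounded away from $0$ and $1$, the upload is $2^{\Omega(\min\{T,M/\log M\})}$.
For $S=2T$ and $M/\log M\leq T\leq 2^M$, with neither unresponsive nor Byzantine servers, this is optimal up to a factor $O(\log M)$ in the exponent.
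This is our main result (Theorem~\ref{thm:linear} and Corollary~\ref{cor:linear}).
\item For fixed $S$ and $T\geq2$, every scheme, linear or not, uploads $\Omega(M^2)$ bits (Theorem~\ref{thm:general}).
\item Linear schemes that satisfy one further rank condition need exponential upload for every fixed $S$ and $T\geq2$ (Theorem~\ref{thm:nondegenerate}).
The queries of \cite{SJ18} satisfy this condition when $S\geq T+2$.
\item If $T=1$ and some of the $N$ servers may be unresponsive or Byzantine, the minimum upload is $(M-1)\log N$ bits per server (Theorem~\ref{thm:robust}).
\end{itemize}

The main proof attaches $M-1$ subspaces to any $T$ queries.
By privacy, these queries extend to a complete tuple for every desired index.
Moving to other queries of that tuple changes one subspace and keeps the rest.
We show that a few such moves, together with one additional known query, reveal a smaller copy of the entire configuration.
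Thus the growth in $M$ of the entropy with $s$ known queries dominates the whole entropy with $s+1$ known queries.
Each colluding server therefore adds one to the degree of the bound.

Sections~\ref{sec:notation} and \ref{sec:problem} fix the notation and the model, and Section~\ref{sec:related} recalls earlier schemes and bounds.
Section~\ref{sec:conditions} contains the theorems and their proofs.
Section~\ref{sec:confirmation} compares them with the earlier schemes.

\section{Notation}\label{sec:notation}
We write $[i:j]=\{i,\dots,j\}$ and $Y_{i:j}=(Y_i,\dots,Y_j)$.
A $T$-set is a set of $T$ server indices.
For $\cI\subseteq[1:M]$, its complement is $\bar\cI$.
Logarithms have base $2$.

A subspace $Y$ is \emph{split} by a decomposition $E=\bigoplus_jE_j$ if $Y=\bigoplus_j(Y\cap E_j)$.
Sums and intersections of split subspaces are split, and they can be computed summand by summand.

Suppose that $Y_1,\dots,Y_t$ have the same conditional distribution given $Z$. Then
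\begin{align}
H(Y_1|Z)&\geq\log t\quad\text{if $Y_1,\dots,Y_t$ are always distinct},\label{eq:distinct}\\
H(Y_1|Z)&\geq\tfrac1t\Pr\{Y_1,\dots,Y_t\text{ are not all equal}\}.\label{eq:unequal}
\end{align}
To see this, fix $Z$ and let $p$ be the largest probability of a value of $Y_1$.
The entropy is at least $-\log p\geq1-p$.
Distinctness gives $tp\leq1$, and the probability in \eqref{eq:unequal} is at most $t(1-p)$.

\section{Problem Statement}\label{sec:problem}
Let $M\geq2$, $1\leq T<S$ and $\rho=T/S$.
There are $N=S+U+2B$ servers, of which $U$ may be unresponsive and $B$ may return arbitrary responses.
Each stores the messages $W_{1:M}$, which are independent and uniform on a finite set, with $H(W_k)=L_w>0$.
A value of $W_{1:M}$ is called a database.

To retrieve $W_m$, the user draws a random factor $F$ from a finite set $\mathcal F$, independently of the messages, and sends queries $Q_{1:N}=\psi(m,F)$.
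We do not assume that $F$ is uniform or that $\psi$ is injective.
The response $X_j$ of server $j$ is a function of $Q_j$ and $W_{1:M}$.
The phrase ``under $m$'' refers to the distribution obtained when $W_m$ is desired, and only realizations of positive probability are considered.
We require
\begin{align}
&[\text{Correctness}]\quad H(W_m|X_\kappa,Q_{1:N})=0\ \text{ under $m$, for every set $\kappa$ of $S$ servers},\\
&[\text{Privacy}]\quad\text{for every $T$-set $\cT$, the distribution of $Q_\cT$ does not depend on $m$.}
\end{align}
Correctness says that databases with different $m$-th messages give responses at Hamming distance greater than $U+2B$.
It is therefore equivalent to zero-error decoding from $U$ erasures and $B$ errors.

Let $D_j=H(X_j|Q_j)$.
This is a lower bound on the expected length of the $j$-th response, so responses of variable length are covered.
The capacity is $\frac{S}{S+2B}C$, where $C=\frac{1-\rho}{1-\rho^M}$ \cite{SJ18,BU19}.
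Accordingly, a scheme is \emph{capacity-achieving} if
\begin{align}
[\text{Capacity}]\quad\sum_{j\in\kappa}D_j\leq\frac{S+2B}{S}\cdot\frac{L_w}{C}\quad\text{for every set $\kappa$ of $S+2B$ responding servers}.\label{eq:capacity}
\end{align}
Any $S$ servers form a scheme with $U=B=0$, so their total download is at least $L_w/C$ \cite{SJ18}.
Averaging over the $S$-subsets of $\kappa$ in \eqref{eq:capacity} shows that equality holds.
Thus \emph{any $S$ servers of a capacity-achieving scheme form a capacity-achieving scheme with $U=B=0$}.

A scheme is \emph{linear} if $W_k\in\Fq^L$ and each query determines matrices $Q_j[1],\dots,Q_j[M]$ with $X_j=\sum_kQ_j[k]W_k$.
The matrices may depend on the transmitted query in any way.
We write $Q_\kappa[\cI]$ for the block matrix with block rows in $\kappa$ and block columns in $\cI$.

We measure the upload by
\begin{align}
\Lambda=\min_{\cT}H(Q_\cT),
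\end{align}
where $\cT$ ranges over the $T$-sets.
The total upload satisfies $\sum_jH(Q_j)\geq(N/T)\Lambda$, and the random factor satisfies $\log|\mathcal F|\geq\Lambda$.

\section{Related Work}\label{sec:related}
The three schemes below are described for $U=B=0$.

\subsection{Sun and Jafar's Colluding PIR \cite{SJ18}}\label{sec:SJ}
Each message has $L=S^M$ symbols and is first multiplied by a private, uniformly random invertible matrix.
Let $m$ be the desired index, and let $\cK\subseteq[1:M]\setminus\{m\}$ be nonempty.
Every message in $\cK$ contributes a fresh block of $\alpha=ST^{M-|\cK|}(S-T)^{|\cK|-1}$ symbols, which is encoded by an MDS code of length $\alpha S/T$ and dimension $\alpha$.
Each server handles $\alpha/T$ of the coded symbols.
Of these, $\alpha/S$ appear in sums over the messages in $\cK$, and the others appear in sums over the messages in $\cK\cup\{m\}$.
The scheme achieves capacity.

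\subsection{Xu and Zhang's Colluding PIR \cite{XZ18}}
Zhang and Xu \cite{ZX17} reduced the message length to $L=d(S/d)^{M-1}$, where $d=\gcd(S,T)$.
Xu and Zhang \cite{XZ18} achieved capacity with this length over any field with $q\geq S$.
Their queries together consist of $M$ matrices of size $L\times L$, so the total upload is at most $ML^2\log q$.

\subsection{Wang and Skoglund's Colluding PIR \cite{WS17}}
In the form used in \cite{MM25}, this scheme sends $M(S-T)$ field symbols to each server and receives one symbol from each.
It recovers $S-T$ message symbols.
The resulting rate $1-\rho$ is the fraction $1-\rho^M$ of the capacity.

\subsection{Capacity Conditions and Upload Bounds}
Reading off the structure of optimal schemes from equality in the converse is an established method.
It appears in \cite{ZX17,TSC19,MMM24,MM25}, and for arbitrary collusion patterns in \cite{DPKK26}.
Lemma~\ref{lem:capacity} below is of this kind, and we claim no novelty for it.
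Under collusion, the method has been used to bound the message length \cite{ZX17,DPKK26}.
Such bounds do not bound the upload, because a short query can specify a large matrix.

The closest upload bounds are those of Tian, Sun and Chen \cite{TSC19} and Sun and Jafar \cite{SJ20} for $T=1$ and $N=S$.
They show that each additional message multiplies the number of queries by $S$.
Theorem~\ref{thm:robust} adapts this idea and uses the query set of \cite{TSC19}.
The bounds for $T\geq2$ need a different argument, since the multiplier must itself grow with $M$.

\section{Conditions on the Upload Cost}\label{sec:conditions}

\subsection{Conditions for Capacity}
For $N=S$, let $\eta(\cI)$ be the average of $H(X_\cT|Q_\cT,W_{\bar\cI})$ over the $T$-sets.
By privacy, it does not depend on the desired index.

\begin{lemma}[Conditions for Capacity]\label{lem:capacity}
In a capacity-achieving scheme with $N=S$,
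\begin{align}
\eta(\cI)=L_w(\rho+\rho^2+\dots+\rho^{|\cI|}).\label{eq:eta}
\end{align}
Fix a realization of the queries under $m$, a set $\cI\subseteq[1:M]$, and a value of $W_{\bar\cI}$.
As functions of $W_\cI$, the responses have the following properties.
\begin{enumerate}
\item[(a)] If $m\in\cI$, all $S$ responses are independent.
\item[(b)] If $m\notin\cI$, any $T$ responses determine the others.
\item[(c)] Any $T$ responses are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Work under $m\in\cI$, and condition on $Q_{1:S}$ and $W_{\bar\cI}$.
Let $d_i$ be the entropy of one response given $i-1$ others, averaged over all choices of these servers.
Then $d_1\geq\dots\geq d_S$ and $\eta(\cI)=d_1+\dots+d_T$.
This gives the first inequality (Han's inequality) in
\begin{align}
\frac{\eta(\cI)}{\rho}\geq H(X_{1:S}|Q_{1:S},W_{\bar\cI})=L_w+H(X_{1:S}|Q_{1:S},W_{\bar\cI},W_m)\geq L_w+\eta(\cI\setminus\{m\}).\label{eq:converse}
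\end{align}
Removing the messages one at a time, in any order, yields $\sum_jD_j\geq\eta([1:M])/\rho\geq L_w/C$.
Hence both inequalities in \eqref{eq:converse} are equalities for every pair $m\in\cI$, and \eqref{eq:eta} follows.

The first equality gives $d_1=d_S$, so the responses are conditionally independent. This is (a).
The second, applied to $\cI\cup\{m\}$, gives (b).
By privacy, any $T$ realized queries also occur under an index in $\cI$ when $\cI\neq\emptyset$. Thus (a) implies (c).
\end{proof}

For fixed queries and a set $\kappa$ of servers, define an equivalence relation $\Pi_\kappa[\cI]$ on databases:
two databases are equivalent if they agree outside $\cI$ and give the same responses at all servers in $\kappa$.
It is a function of the queries in $\kappa$, and it determines $\Pi_\kappa[\cI']$ for $\cI'\subseteq\cI$.
Property (b) says that $\Pi_\cT[\cI]$ is the same for all $T$-sets when $m\notin\cI$.

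\subsection{Upload of Robust and Byzantine PIR}
\begin{theorem}[Minimum Upload without Collusion]\label{thm:robust}
Let $T=1$ and $N>S$.
Every capacity-achieving scheme satisfies $H(Q_j)\geq(M-1)\log N$ for all $j$.
Over every field with $q\geq N$, a linear capacity-achieving scheme attains equality for all $j$.
\end{theorem}
\begin{proof}
Fix queries under $m$ and the values of all messages except $W_m$.
Any $S$ responses are independent and determine $W_m$, so their entropies sum to $L_w$.
Since $N>S$, each has entropy $L_w/S>0$.
Independent nonconstant variables induce different partitions, so the $N$ relations $\Pi_j[1:m]$ are distinct.
By (b), the relations $\Pi_j[1:m-1]$ coincide.

Let $J$ be a uniformly random server.
The distribution of $\Pi_J[\cI]$ does not depend on the desired index, and computing under $m$ gives
\[
H(\Pi_J[1:m]\mid\Pi_J[1:m-1])\geq H(\Pi_J[1:m]\mid Q_{1:N})=\log N.
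\]
Thus $H(\Pi_J[1:M-1])\geq(M-1)\log N$.
Under $M$, this relation is a function of $Q_j$ for each fixed $j$, which proves the lower bound.

For the construction, choose row vectors $u_a\in\Fq^S$, $a\in\mathbb Z_N$, any $S$ of which are independent.
Choose isomorphisms $\iota_a:\Fq^{S-1}\to\ker u_a$, and define $z_a:\Fq^{S\times(S-1)}\to\Fq^S$ by $z_a(w)=\iota_a(u_aw)$.
For distinct $a_1,\dots,a_S$, the map
\begin{align}
(w,y)\longmapsto\bigl(z_{a_i}(w)+y\bigr)_{i\in[1:S]},\qquad y\in\Fq^S,\label{eq:injective}
\end{align}
is injective.
Indeed, if the image is zero, then $u_{a_i}y=0$ for all $i$, so $y=0$. Then $u_{a_i}w=0$ for all $i$, so $w=0$.

Let $L=(S-1)S^M$, and regard $W_k$ as an element of
$(\Fq^S)^{\otimes(k-1)}\otimes\Fq^{S\times(S-1)}\otimes(\Fq^S)^{\otimes(M-k)}$.
The response to a query $g\in\mathbb Z_N^M$ is $\sum_kz_{g_k}W_k$, where $z_{g_k}$ acts on the $k$-th tensor factor.
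The user chooses $f\in\mathbb Z_N^M$ uniformly with coordinate sum $0$.
Server $j$ receives $f$ with $j$ added to its $m$-th coordinate.

This query is uniform on the $N^{M-1}$ vectors with sum $j$, so the scheme is private.
The terms with $k\neq m$ are the same at all servers.
Tensoring \eqref{eq:injective} with identity maps therefore shows that any $S$ responses determine $W_m$.
Finally, each response lies in the kernel of $u_{g_1}\otimes\dots\otimes u_{g_M}$, so it takes $S^M-1$ symbols.
Since $S(S^M-1)=L/C$, the scheme achieves capacity.
\end{proof}

For the rest of this section, let $T\geq2$.
Every $T$-set lies in a set of $S$ servers, so we may assume $N=S$ in all proofs.
Let $V_1,\dots,V_S$ be the pairs $(j,Q_j)$ listed in a uniformly random order.
Under each $m$, this tuple is exchangeable, meaning that its distribution is invariant under permutations.
The distribution of $V_{1:T}$ does not depend on $m$.
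Unless a fixed set of servers is specified, server subscripts now refer to positions in this list.

\subsection{Upload of General Colluding PIR}
We begin with a bound that needs no linearity.
Its proof shows the mechanism that will later be iterated.

\begin{theorem}[Quadratic Upload]\label{thm:general}
Let $2\leq T<S$ and $M\geq4$. Every capacity-achieving scheme satisfies
\begin{align}
\Lambda\geq\frac{\rho(1-\rho)}{T\binom{S-1}{T-1}}\binom{M-2}{2}.
\end{align}
\end{theorem}
\begin{proof}
Put $\Pi^l=\Pi_{[1:T]}[l:M]$, $\epsilon_l=H(\Pi^l|\Pi^{l+1})$ and $\pi_j=\Pi_j[\{M\}]$.
Under index $1$, the relation $\Pi^2$ is a function of the queries of any fixed $T$ servers.
Hence $\Lambda\geq\sum_{l=2}^{M-1}\epsilon_l$.
Fix $l\in[2:M-1]$.

\emph{Step 1: recovering individual servers.}
Work under $l$, and consider the relations $\Pi_{[1:T+1]\setminus\{i\}}[l:M]$ for $i\in[1:T+1]$.
One of them is $\Pi^l$.
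By (b) and exchangeability, each has conditional entropy $\epsilon_l$ given $\Pi^{l+1}$.
By (a), the possible values of $X_{1:T+1}$ form a product set once $W_{1:l-1}$ is fixed.
We can thus change one response at a time, so the relations with $i\neq j$ generate the equivalence relation $\Pi_j[l:M]$.
It follows that $H(\pi_{1:T}|\Pi^l)\leq T\epsilon_l$.
This inequality involves only $V_{1:T}$, so it also holds under index $1$.
There, (b) and exchangeability give
\begin{align}
H(\pi_{2:T+1}|\Pi^l)\leq T\epsilon_l.\label{eq:step1}
\end{align}

\emph{Step 2: transferring information from $V_1$.}
For $k\in[2:l-1]$, let $\Gamma^k_\kappa$ be the set of pairs $(w,w')$ of databases such that $w'$ agrees with $w$ outside message $M$, and $X_\kappa(w')=X_\kappa(w'')$ for some $w''$ that agrees with $w$ outside message $k$.
Write $\Gamma^k=\Gamma^k_{[1:T]}$.
By (c), $\Gamma^k_\cT=\bigcap_{j\in\cT}\Gamma^k_j$.
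By (b), $\Gamma^k_\cT=\Gamma^k$ for all $T$-sets when the desired index is neither $k$ nor $M$.

Work under index $1$.
Let $j\in[2:T]$, and let $w,w'$ agree outside message $M$.
By (c), there is a database $\tilde w$ that agrees with them outside message $M$ and satisfies
\[
X_j(\tilde w)=X_j(w'),\qquad X_i(\tilde w)=X_i(w)\quad(i\in[2:T+1]\setminus\{j\}).
\]
Such a database can be found from $\pi_{2:T+1}$.
The pair $(w,\tilde w)$ lies in $\Gamma^k_i$ for each of these $i$. Therefore
\[
(w,w')\in\Gamma^k_j\iff(w,\tilde w)\in\Gamma^k_{[2:T+1]}=\Gamma^k_{[1:T+1]\setminus\{j\}}\iff(w,\tilde w)\in\Gamma^k_1.
\]
Thus $V_1$ and $\pi_{2:T+1}$ determine every $\Gamma^k$, and \eqref{eq:step1} gives
\begin{align}
H(\Gamma^2,\dots,\Gamma^{l-1}|V_1,\Pi^l)\leq T\epsilon_l.\label{eq:step2}
\end{align}

\emph{Step 3: each $\Gamma^k$ carries new information.}
Work under $k$.
Given $V_1$, $\Pi^l$ and the $\Gamma^{k'}$ with $k'\neq k$, the $\binom{S-1}{T-1}$ sets $\Gamma^k_\cT$ with $1\in\cT$ have the same distribution.

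Suppose that they are all equal for some realization of the queries.
Since $T\geq2$, these $T$-sets cover $[1:S]$, and (a) gives $\Gamma^k=\bigcap_{j=1}^S\Gamma^k_j=\Gamma^k_{[1:S]}$.
By correctness, the witness $w''$ for a pair in $\Gamma^k_{[1:S]}$ must be $w$ itself.
Now fix all other messages and view $X_{1:T}$ as a function of $(w_k,w_M)$.
We have shown that $X_{1:T}(x,y')=X_{1:T}(x',y)$ implies $X_{1:T}(x,y')=X_{1:T}(x,y)$.
The level sets are thus product sets, and for this realization
\[
I\bigl(W_k;W_M\mid X_{1:T},W_{\overline{\{k,M\}}}\bigr)=0.
\]
This mutual information is at most $L_w$ for every realization.
By \eqref{eq:eta}, its average is
\[
\eta(\{k\})+\eta(\{M\})-\eta(\{k,M\})=\rho(1-\rho)L_w.
\]
So, with probability at least $\rho(1-\rho)$, the sets $\Gamma^k_\cT$ are not all equal.
Combining \eqref{eq:unequal}, the chain rule and \eqref{eq:step2}, we obtain
$T\epsilon_l\geq(l-2)\rho(1-\rho)/\binom{S-1}{T-1}$.
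Summing over $l$ completes the proof.
\end{proof}

\subsection{Query Systems of Linear Colluding PIR}
To iterate the argument, we keep only a part of the query matrices.
This part has the advantage that it can be restricted to subspaces and quotients.

\begin{definition}[Query System]
A \emph{query system} on a finite index set $\mathcal J$ consists of a nonzero finite-dimensional space $E$ over $\Fq$, a finite set of labels $v$ with subspaces $P_k(v)\subseteq A(v)\subseteq E$ for $k\in\mathcal J$, and distributions $\mu_m$, $m\in\mathcal J$, of a tuple of labels $V_{1:S}$.
Write
\[
A_\kappa=\sum_{j\in\kappa}A(V_j),\qquad P_{\kappa,k}=\sum_{j\in\kappa}P_k(V_j),\qquad R_k=P_{[1:T],k}.
\]
We require the following, where (Q2)--(Q4) hold with probability one under $\mu_m$.
\begin{enumerate}
\item[(Q1)] Each $\mu_m$ is exchangeable, and the distribution of $V_{1:T}$ does not depend on $m$.
\item[(Q2)] $E=\bigoplus_{j\in\cT}A_j$ for every $T$-set $\cT$.
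\item[(Q3)] $E=\bigoplus_{j=1}^SP_{j,m}$.
\item[(Q4)] For $k\neq m$, we have $P_{\cT,k}=R_k$ for every $T$-set $\cT$, and $R_k$ is split by the decomposition (Q3).
\end{enumerate}
\end{definition}

For $s\in[0:T-1]$ and $n\geq0$, let
\begin{align}
h_s(n)=\inf H(R_{1:n}|V_{1:s}),
\end{align}
where the infimum is over all query systems on $[0:n]$.
The index $0$ is kept in reserve.
By (Q1), an entropy that involves only $V_{1:T}$ may be computed under any $\mu_m$.

For a linear scheme, we attach to the label $v=(j,Q_j)$ the spaces
\begin{align}
A(v)=\{cQ_j[M]\},\qquad P_k(v)=\{cQ_j[M]:cQ_j[k]=0\}\quad(k<M),\label{eq:spaces}
\end{align}
where $c$ ranges over row vectors.
Thus $A(v)$ consists of the linear forms in $W_M$ that occur in the response.
The subspace $P_k(v)$ consists of those that can be separated from $W_k$.

\begin{lemma}[Reduction to Query Systems]\label{lem:reduction}
Consider a linear capacity-achieving scheme, and put $E=A_{[1:T]}$.
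Conditioned on any value of $E$, the spaces \eqref{eq:spaces} form a query system on $[1:M-1]$.
Moreover,
\begin{align}
\Lambda\geq H(R_{1:M-2}|E)\geq h_s(n)\qquad(s\leq T-1,\ n\leq M-2).\label{eq:reduction}
\end{align}
\end{lemma}
\begin{proof}
For linear responses, independence in Lemma~\ref{lem:capacity} means that the row spaces of the $Q_j[\cI]$ form a direct sum, and determination means containment of row spaces.
Work under $m<M$.
Properties (b) and (c) for $\cI=\{M\}$ give (Q2).
Hence $E$ is both a symmetric function of $V_{1:S}$ and a function of $V_{1:T}$, so conditioning on it preserves (Q1).

Since $T<S$, (Q2) forces all $A_j$ to have the same dimension.
By privacy for pairs of servers, this is also true under $M$, where correctness prevents them all from being zero.
By privacy again, $A_j\neq0$ under every index. Thus $E\neq0$.

Let $k\notin\{m,M\}$.
By (c) for $\cI=\{k\}$, we have $P_{\cT,k}=\{cQ_\cT[M]:cQ_\cT[k]=0\}$.
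By (b) for $\cI=\{k,M\}$, this space does not depend on $\cT$.

Next, take either $e\in E$ and $\cK=\emptyset$, or $e\in R_k$ and $\cK=\{k\}$.
There are row vectors $c_j$ with $\sum_jc_jQ_j[M]=e$ and $\sum_jc_jQ_j[\cK]=0$.
By correctness, every linear form in $W_m$ alone is a combination of the responses.
We can therefore also arrange that $\sum_jc_jQ_j[m]=0$.
Property (a) for $\cI=\cK\cup\{m\}$ now gives $c_jQ_j[\cK\cup\{m\}]=0$ for each $j$.
So the summand $c_jQ_j[M]$ of $e$ lies in $P_{j,m}$, and in the second case also in $P_{j,k}\subseteq R_k$.
The sum of the $P_{j,m}$ is direct by (a) for $\cI=\{m,M\}$.
This proves (Q3) and (Q4).

Under $M-1$, the spaces $R_{1:M-2}$ are functions of the queries of any fixed $T$ servers.
Using $M-1$ as the reserve index and discarding the other indices above $n$ gives \eqref{eq:reduction}.
\end{proof}

\begin{lemma}[Subsystems and Quotient Systems]\label{lem:restriction}
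In a query system with $|\mathcal J|\geq2$, we always have $\dim P_{j,l}=\dim E/S$.
Fix $l\in\mathcal J$, and condition each $\mu_m$ with $m\neq l$ on a value $R_l=Z$.
Keeping the labels, we obtain query systems on $\mathcal J\setminus\{l\}$ in two ways:
\begin{enumerate}
\item[(i)] by intersecting all spaces with $Z$, which replaces $R_k$ by $R_k\cap Z$;
\item[(ii)] by mapping all spaces to $E/Z$, which replaces $R_k$ by $(R_k+Z)/Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $\mu_m$ with $m\neq l$, we have $\dim R_l=\sum_{j\in\cT}\dim P_{j,l}$ for all $T$-sets.
Hence the dimensions of the $P_{j,l}$ are equal.
By (Q1) and $T\geq2$, they are also equal under $\mu_l$, where (Q3) gives their value.
In particular, $Z$ and $E/Z$ are nonzero.

Under $\mu_m$ with $m\neq l$, the event $R_l=Z$ is symmetric and depends only on $V_{1:T}$. So (Q1) is preserved.
The spaces $Z$ and $R_k$, $k\neq m$, are split by all the decompositions in (Q2) and (Q3).
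Their components in (Q2) are $P_{j,l}$ and $P_{j,k}$.
Taking intersections or quotients summand by summand gives (Q2)--(Q4) and the stated forms of $R_k$.
\end{proof}

\begin{lemma}[Linear Growth]\label{lem:base}
For all $s\leq T-1$, we have $h_s(n)\geq n$.
\end{lemma}
\begin{proof}
Let $k\in[1:n]$, and work under $\mu_k$.
The spaces $P_{[1:T-1]\cup\{j\},k}$ for $j=T,T+1$ are distinct by (Q3) and Lemma~\ref{lem:restriction}.
By (Q1) and (Q4), they have the same distribution given $V_{1:T-1}$ and $R_{1:k-1}$.
Hence \eqref{eq:distinct} gives $H(R_k|V_{1:T-1},R_{1:k-1})\geq1$. Sum over $k$.
\end{proof}

\subsection{Upload of Linear Colluding PIR}
We reveal the queries in blocks of $b$, where $1\leq b\leq S-T$.
The choice $b=1$ is enough for fixed $S$ and $T$.
For $i\geq2$ with $ib\leq T$, put
\begin{align}
s=T-ib,\qquad\sigma=[1:s],\qquad
a_i=2\lceil\log i\rceil\left\lceil\frac{ib}{S-T}\right\rceil,\qquad
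c_i=\left\lceil\frac{S-T}{ib}\right\rceil.\label{eq:constants}
\end{align}
The next two lemmas concern a query system on $[0:n]$, and $k$ ranges over $[1:n-1]$.
Each bounds the joint entropy of $n-1$ subspaces by a multiple of the entropy of one subspace.
The multiple does not depend on $n$.

\begin{lemma}[Transfer]\label{lem:transfer}
\begin{align}
H\Bigl(\bigl((R_k\cap R_n)+P_{\sigma,n}\bigr)_k\Bigm|V_{1:s+b},R_n\Bigr)\leq a_iH(R_n|V_\sigma).
\end{align}
\end{lemma}
\begin{proof}
Draw $V_{1:S}$ from $\mu_0$.
Divide $[s+1:T+b]$ into consecutive blocks $\beta_0,\beta_1,\dots,\beta_i$ of size $b$, and let $\beta=\beta_1\cup\dots\cup\beta_i$.
Then $\sigma\cup\beta$ is a $T$-set, and $R_n=\bigoplus_{j\in\sigma\cup\beta}P_{j,n}$.
By (Q1), we can draw further labels $V'_{1:S-T}$ so that $(V_\sigma,V_\beta,V'_{1:S-T})$ has distribution $\mu_n$.
For $\Delta\subseteq\beta$ with $|\Delta|\leq S-T$, let
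\[
Y_\Delta=P_{(\sigma\cup\beta)\setminus\Delta,\,n}+\sum_{j=1}^{|\Delta|}P_n(V'_j).
\]
Exchangeability and (Q3) for $\mu_n$ give
\begin{align}
H(Y_\Delta|V_\sigma)=H(R_n|V_\sigma),\qquad Y_\Delta\cap R_n=P_{(\sigma\cup\beta)\setminus\Delta,\,n}.\label{eq:neighbor}
\end{align}

Assign distinct binary words of length $\lceil\log i\rceil$ to $\beta_1,\dots,\beta_i$.
For each position and each bit value, take the union of the blocks with that value at that position.
Cut this union into at most $\lceil ib/(S-T)\rceil$ sets of size at most $S-T$.
This gives a family $\mathcal D$ of at most $a_i$ sets.
For each $t\in[1:i]$, the members of $\mathcal D$ disjoint from $\beta_t$ cover $\beta\setminus\beta_t$.
Intersecting the spaces in \eqref{eq:neighbor}, we see that $R_n$ and $(Y_\Delta)_{\Delta\in\mathcal D}$ determine
\[
Z_t=P_{\sigma\cup\beta_t,\,n}\qquad\text{and}\qquad
\hat Z_t=\sum_{t'\in[1:i]\setminus\{t\}}Z_{t'}=P_{(\sigma\cup\beta)\setminus\beta_t,\,n}.
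\]

Fix $k$, and write $K_\kappa=\sum_{j\in\kappa}(P_{j,k}\cap P_{j,n})$.
By (Q2) and (Q4) for $\mu_0$, we have $K_\cT=R_k\cap R_n$ for every $T$-set.
Apply this to $\sigma\cup\beta$, and to the $T$-set obtained from it by replacing $\beta_t$ with $\beta_0$. We get
\[
K_{\beta_0}+\hat Z_t=(R_k\cap R_n)+\hat Z_t=K_{\beta_t}+\hat Z_t.
\]
Since $K_{\beta_t}\subseteq Z_t$ and $\hat Z_t\cap Z_t=P_{\sigma,n}$, it follows that
\[
\sum_{t=1}^i\bigl((K_{\beta_0}+\hat Z_t)\cap Z_t\bigr)=\sum_{t=1}^i(K_{\beta_t}+P_{\sigma,n})=(R_k\cap R_n)+P_{\sigma,n}.
\]
The space $K_{\beta_0}$ is a function of $V_{1:s+b}$.
So $V_{1:s+b}$, $R_n$ and $(Y_\Delta)_{\Delta\in\mathcal D}$ determine the right-hand side for all $k$ at once.
The required entropy is therefore at most $\sum_{\Delta\in\mathcal D}H(Y_\Delta|V_\sigma)$, and \eqref{eq:neighbor} finishes the proof.
\end{proof}

Lemma~\ref{lem:transfer} recovers a subsystem only modulo the spaces of the servers in $\sigma$.
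The next lemma removes this ambiguity by passing to a quotient system.

\begin{lemma}[Lifting]\label{lem:lifting}
\begin{align}
H\bigl((R_k+R_n)_k\bigm|(R_k+A_\sigma)_k,V_\sigma,R_n\bigr)\leq c_iH(R_n|V_\sigma).
\end{align}
\end{lemma}
\begin{proof}
Work under $\mu_n$.
Choose $T$-sets $\cT_1,\dots,\cT_{c_i}$ that contain $\sigma$ and together cover $[T+1:S]$.
Put $Y_t=P_{\cT_t,n}$, so that $H(Y_t|V_\sigma)=H(R_n|V_\sigma)$.
The spaces $Y_t$, $R_k$ and $A_\sigma$ are split by $E=\bigoplus_{j\in\cT_t}A_j$. Hence
\[
Y_t\cap(R_k+A_\sigma)=P_{\sigma,n}+\sum_{j\in\cT_t\setminus\sigma}(P_{j,n}\cap R_k).
\]
Since $R_k$ is also split by $E=\bigoplus_jP_{j,n}$, we obtain
\[
R_n+\sum_t\bigl(Y_t\cap(R_k+A_\sigma)\bigr)=R_n+\sum_{j>T}(P_{j,n}\cap R_k)=R_n+R_k.
\]
Thus the conditioning variables and $Y_1,\dots,Y_{c_i}$ determine all the spaces $R_k+R_n$.
\end{proof}

\begin{theorem}[Upload of Linear Colluding PIR]\label{thm:linear}
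Let $2\leq T<S$ and $M\geq4$.
Let $b$ and $r$ be positive integers with $b\leq S-T$ and $rb\leq T$.
Every linear capacity-achieving scheme, for any $q$, $L$, $U$ and $B$, satisfies
\begin{align}
\Lambda\geq\frac{2}{\prod_{i=2}^r\max\{a_i,c_i\}}\binom{\lfloor M/2\rfloor-1}{r},\label{eq:main}
\end{align}
where $a_i$ and $c_i$ are given by \eqref{eq:constants}.
\end{theorem}
\begin{proof}
Fix $i\in[2:r]$, let $s=T-ib$, and put $\gamma_i=\max\{a_i,c_i\}$.
We claim that, for $n\geq2$,
\begin{align}
h_s(n)\geq h_s(n-2)+\frac{h_{s+b}(n-2)}{\gamma_i}.\label{eq:recursion}
\end{align}
Take a query system on $[0:n]$. With $k$ ranging over $[1:n-2]$, define
\begin{align*}
\Theta&=(R_n,\ R_{n-1}\cap R_n),\\
G'&=\bigl((R_k\cap R_n)+P_{\sigma,n}\bigr)_k,\\
G&=\bigl((R_k\cap R_n)+(R_{n-1}\cap R_n)\bigr)_k.
\end{align*}
Apply Lemma~\ref{lem:restriction}(i) with index $n$, and then Lemma~\ref{lem:restriction}(ii) with index $n-1$.
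For each value of $\Theta$, we obtain a query system on $[0:n-2]$ in the space $R_n/(R_{n-1}\cap R_n)$.
It has the original labels, and its tuple $R_{1:n-2}$ is equivalent to $G$. Therefore
\begin{align}
H(G|V_\sigma,\Theta)\geq h_s(n-2),\qquad H(G|V_{1:s+b},\Theta)\geq h_{s+b}(n-2).\label{eq:pieces}
\end{align}

In the intermediate subsystem in $R_n$, the space that plays the role of $A_\sigma$ is $\sum_{j\in\sigma}(A_j\cap R_n)=P_{\sigma,n}$.
Apply Lemma~\ref{lem:transfer} to the original system, and Lemma~\ref{lem:lifting} to this subsystem for each value of $R_n$. This gives
\begin{align*}
H(G|V_{1:s+b},\Theta)&\leq H(G'|V_{1:s+b},R_n)+H(G|G',V_\sigma,\Theta)\\
&\leq a_iH(R_n|V_\sigma)+c_iH(R_{n-1}\cap R_n|V_\sigma,R_n)\\
&\leq\gamma_iH(\Theta|V_\sigma).
\end{align*}
Both $\Theta$ and $G$ are functions of $R_{1:n}$, so
\[
H(R_{1:n}|V_\sigma)\geq H(\Theta|V_\sigma)+H(G|V_\sigma,\Theta).
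\]
The last two displays and \eqref{eq:pieces} prove \eqref{eq:recursion}.

Now put $g_i(p)=h_{T-ib}(2p)$.
Lemma~\ref{lem:base} gives $g_1(p)\geq2p$, and \eqref{eq:recursion} gives $g_i(p)\geq\gamma_i^{-1}\sum_{p'=0}^{p-1}g_{i-1}(p')$.
Since $\sum_{p'=0}^{p-1}\binom{p'}{i-1}=\binom pi$, induction yields
$g_r(p)\geq2\binom pr/(\gamma_2\cdots\gamma_r)$.
Take $p=\lfloor M/2\rfloor-1$ and use Lemma~\ref{lem:reduction}.
\end{proof}

\begin{corollary}[Growth of the Upload]\label{cor:linear}
Consider linear capacity-achieving schemes with $2\leq T<S$.
\begin{enumerate}
\item[(i)] For fixed $S$ and $T$, we have $\Lambda=\Omega(M^T)$ as $M\to\infty$.
\item[(ii)] If $\delta>0$, $\delta S\leq T\leq(1-\delta)S$ and $M\geq6$, then
\begin{align}
\Lambda\geq2^r,\qquad r=\min\left\{T,\left\lfloor\frac{\delta M}{88\log M}\right\rfloor\right\}.
\end{align}
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $b=1$ and $r=T$ in \eqref{eq:main}.

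For (ii), Lemmas~\ref{lem:reduction} and \ref{lem:base} give $\Lambda\geq1$, so assume $r\geq1$.
Take $b=\min\{\lfloor T/r\rfloor,S-T\}$, which is at least $\delta S/(2r)$.
For $2\leq i\leq r$, we then have $a_i\leq(4/\delta)\log M$ and $c_i\leq3r/(\delta i)$. Hence
\[
\prod_{i=2}^r\max\{a_i,c_i\}\leq\prod_{i=1}^r\frac{4r\log M}{\delta i}\leq\left(\frac{4\mathrm e\log M}{\delta}\right)^r.
\]
The binomial coefficient in \eqref{eq:main} is at least $(M/(4r))^r$.
Thus $\Lambda\geq\bigl(\delta M/(16\mathrm e\,r\log M)\bigr)^r\geq2^r$, because $32\mathrm e<88$.
\end{proof}

\subsection{Upload of Nondegenerate Linear Colluding PIR}
The recursion \eqref{eq:recursion} stops because each use reveals further queries.
Under an additional condition on the spaces \eqref{eq:spaces}, no further query is needed.
Call a query system \emph{nondegenerate} if, under each $\mu_m$,
\begin{align}
R_k\subseteq P_{\sigma,k}+P_{[1:S]\setminus\{j\},\,m}\label{eq:nondegenerate}
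\end{align}
for all $k\neq m$, all sets $\sigma$ of $T-1$ servers, and all $j\notin\sigma$.
Call a linear capacity-achieving scheme nondegenerate if the systems of Lemma~\ref{lem:reduction} are.
Like the conditions of \cite{MM25}, this is a rank condition on one tuple of queries at a time.

\begin{theorem}[Exponential Upload]\label{thm:nondegenerate}
Let $2\leq T<S$, $N=S$ and $M\geq3$. Every nondegenerate linear capacity-achieving scheme satisfies
\begin{align}
\Lambda\geq\left(1+\frac1{S-T}\right)^{M-3}.
\end{align}
\end{theorem}
\begin{proof}
Let $\sigma=[1:T-1]$, and let $g(n)$ be the infimum of $H(R_{1:n}|V_\sigma)$ over nondegenerate systems on $[0:n]$.
Lemma~\ref{lem:base} gives $g(1)\geq1$.
Let $n\geq2$ and $G=(R_k+R_n)_{k\in[1:n-1]}$.
The inclusion \eqref{eq:nondegenerate} passes to quotients, so Lemma~\ref{lem:restriction}(ii) gives $H(G|V_\sigma,R_n)\geq g(n-1)$.

Under $\mu_n$, put $Y_j=P_{\sigma\cup\{j\},n}$ for $j\in[T:S]$, so that $Y_T=R_n$.
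These spaces determine $\hat Y_j=P_{[1:S]\setminus\{j\},n}$ for every $j>T$.
By (Q4) and \eqref{eq:nondegenerate},
\[
R_k+R_n=\bigcap_{j>T}(R_k+\hat Y_j)=\bigcap_{j>T}(P_{\sigma,k}+\hat Y_j).
\]
Hence $V_\sigma$ and $Y_{T:S}$ determine $G$, and $H(G|V_\sigma,R_n)\leq(S-T)H(R_n|V_\sigma)$. Therefore
\[
H(R_{1:n}|V_\sigma)\geq H(R_n|V_\sigma)+H(G|V_\sigma,R_n)\geq\left(1+\frac1{S-T}\right)g(n-1).
\]
Iterate up to $n=M-2$ and use the first inequality of \eqref{eq:reduction}.
\end{proof}

\subsection{Summary}
Table~\ref{tab:summary} collects the bounds.
None of them depends on the message length or the field size.
\begin{table}[ht]
\centering
\caption{Upload of Capacity-Achieving PIR}\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Servers & Schemes & Upload $\Lambda$\\\hline\hline
$T=1$, $N>S$ & all & minimum is $(M-1)\log N$\\\hline
$T\geq2$; $S,T$ fixed & all & $\Omega(M^2)$\\\hline
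$T\geq2$; $S,T$ fixed & linear & $\Omega(M^T)$\\\hline
$T\geq2$; $\delta\leq T/S\leq1-\delta$, $\delta$ fixed & linear & $2^{\Omega(\min\{T,M/\log M\})}$\\\hline
$T\geq2$; $N=S$; $S,T$ fixed & linear, nondegenerate & $2^{\Omega(M)}$\\\hline
\end{tabular}
\end{table}

\section{Confirmation}\label{sec:confirmation}
We now apply the bounds to the schemes of Section~\ref{sec:related}, with $T\geq2$.

\subsection{Sun and Jafar's Colluding PIR}
This scheme is nondegenerate when $S\geq T+2$.
To check this, fix distinct $k,m<M$ and work under $m$.
The space $P_{j,k}$ is spanned by the coded symbols of $W_M$ that appear at server $j$ in sums not involving $W_k$, and likewise for $P_{j,m}$.
So $R_k$ is the sum of the blocks of $W_M$ that belong to the sets $\cK$ with $M\in\cK$ and $k,m\notin\cK$.

Consider one such block, of dimension $\alpha$.
The right-hand side of \eqref{eq:nondegenerate} contains $\alpha/T$ of its coded symbols from each server in $\sigma$.
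It also contains $\alpha/S$ of them from each of the $S-T$ servers outside $\sigma\cup\{j\}$.
The total is
\[
(T-1)\frac\alpha T+(S-T)\frac\alpha S\geq\alpha,
\]
because $T(S-T)\geq S$ when $T\geq2$ and $S-T\geq2$.
By the MDS property, these symbols span the block, which proves \eqref{eq:nondegenerate}.

This check does not use the distribution of the mixing matrices or the choice of the MDS codes.
By Theorem~\ref{thm:nondegenerate}, for fixed $S\geq T+2$, no private choice of these matrices and codes makes the upload subexponential.

\subsection{Xu and Zhang's Colluding PIR}
Let $N=S=2T$.
Then $L=T2^{M-1}$, and we may take $q<4T$.
The total upload is at most $MT^24^{M-1}\log(4T)$.
Suppose that $M/\log M\leq T\leq2^M$.
Together with Corollary~\ref{cor:linear}(ii), this shows that the least upload of a linear capacity-achieving scheme lies between $2^{\Omega(M/\log M)}$ and $2^{O(M)}$.

\subsection{Wang and Skoglund's Colluding PIR}
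For fixed $S$ and $T$, this scheme uploads $O(M)$ bits and loses only the fraction $\rho^M$ of the capacity.
Miki and Matsushima \cite{MM25} observed that its query matrices violate their rank conditions.
Theorem~\ref{thm:general} shows that, for large $M$, the defect cannot be repaired while keeping queries of this length.
Longer messages, responses of variable length and nonlinear responses are all insufficient.

\section{Conclusion}
Exact capacity is compatible with linear upload when servers fail or lie, but not when they collude.
For fixed $S$ and $T\geq2$, every capacity-achieving scheme uploads $\Omega(M^2)$ bits, and every linear one uploads $\Omega(M^T)$ bits.
When $T\geq M/\log M$ and $T/S$ is bounded away from $0$ and $1$, linear schemes need nearly exponential upload.
Any systematic construction must respect these limits.

We have not determined the true order of the upload for fixed $T\geq2$.
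For linear schemes it lies between $M^T$ and $2^{O(M)}$, and our exponential bound requires nondegeneracy.
It also remains open whether the bound $\Omega(M^T)$ holds for nonlinear schemes when $T\geq3$.

\end{document}
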